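# Data-Enabled Predictive Iterative Control Without a Rank Condition: Doubly Exponential Learning for Noise-Free Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-Enabled Predictive iteRative Control (DeePRC) limits its horizon to the depth at which its Hankel matrix satisfies a rank condition, and perturbs its inputs to increase that depth. We ask what happens if the controller plans with the infinitely deep Hankel matrix of its past iterations, whatever its rank. We consider noise-free linear systems with a known lag bound, a positive definite quadratic cost, convex constraints, and one initial trajectory that is safe with a margin. With a penalty on tightened constraints, the resulting scheme is always safe and comes within $\delta$ of its limiting cost in $O(\log\log(1/\delta))$ iterations. It needs no exploration, terminal set or linear independence constraint qualification. The limit is the infinite-horizon optimum if the initial data satisfy the rank condition for one-step prediction. Without any excitation, and for bounded output constraints, it is the best cost attainable by a deterministic controller that is safe for all plants consistent with the data and the lag bound. Examples show that the doubly exponential rate is sharp in order and that hard constraints can stop the learning.

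## I. Introduction

By the Fundamental Lemma [2], a sufficiently exciting trajectory of a linear time-invariant (LTI) system spans all trajectories of a given length. Data-enabled predictive control [3] uses this span as its predictor. For repeated tasks, Zhang, Zuliani, Balta and Lygeros [1] combine it with the convex safe set of learning model predictive control (LMPC) [4]. Their DeePRC scheme takes the longest horizon for which the rank condition holds, and extends it by input disturbances designed along the lines of [5].

The cost of DeePRC is non-increasing once exploration ends. It is optimal if a fixed point is reached at which a linear independence constraint qualification (LICQ) holds [1], [6]. Without LICQ, LMPC can stop at a suboptimal trajectory [6]. We are not aware of a published rate of convergence over iterations for either scheme.

While it explores, DeePRC maintains a deep, rank-deficient Hankel matrix that serves only to design disturbances. Yet every combination of its columns is a true trajectory. What does the controller learn if it plans with such a matrix, taken at infinite depth, and never explores?

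We show that it supplies its own excitation. A receding-horizon controller joins pieces of different plans, so its closed loop can leave the span in which it plans. We prove that it must do so unless it is already optimal for its penalized cost. We also prove that only $O(\log\log(1/\tau))$ iterations can leave the span by more than $\tau$. For noise-free systems and an initial trajectory that is safe with a margin, this gives the following results.

- The scheme is safe and its cost converges doubly exponentially, for any number of inputs and any closed convex constraints containing the target in their interior (Proposition 3 and Theorem 10). If the initial Hankel matrix has finite rank, iteration $j$ solves convex programs with $O(j)$ variables (Proposition 4).
- The limit is the true optimum under the one-step rank condition. For bounded output constraints, no deterministic controller that is safe for all consistent plants does better, whatever the excitation (Proposition 1).
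- Suppose the idle samples at the initial equilibrium lie in the span of the data and are used as further columns. This infinite-dimensional predictor solves the penalized problem, for a fixed tightening, exactly within $m$ iterations, where $m$ is the number of inputs (Theorem 11).

Several ingredients are known. Planning in a shift-invariant subspace gives recursive feasibility without a terminal set, as Muehlebach and D'Andrea showed for a known model and a fixed basis [7]. Shifted copies of past trials are used in iterative learning control [8]. Policy iteration for unconstrained linear quadratic problems converges quadratically, given a model [9] or persistently exciting data [10]. The counting argument below adapts the determinant method for greedy reduced bases [11].

Long trajectories can also be woven offline from short windows [12], or generated from a kernel representation [13]. With exact data, those methods recover the behavior that the data determine without further iterations, and we claim no advantage over them in sample size. Our result is that a loop on raw data columns does the weaving it needs by itself, safely and at a doubly exponential rate.

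*Notation.* We write $v_{[a,b]}=\operatorname{col}(v_a,\dots,v_b)$. The Hankel matrix of depth $L$ of a signal $v$ is $\mathscr H_L(v)$, and $\operatorname{dist}$ denotes the distance to a set. A *constant* depends only on the problem data of Section II-A. In particular, it does not depend on the iteration or on the tightening. The letter $c$ denotes a positive constant that may change between occurrences.

## II. Preliminaries

### A. Problem Setting

The plant is an unknown observable system
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. We allow $n=0$. An upper bound $\ell\ge1$ on its lag is known, and measurements are exact.

Signals are measured relative to the target equilibrium. Let $w_t=\operatorname{col}(u_t,y_t)$ and
$$|w_t|^2=u_t^\top Ru_t+y_t^\top Qy_t,\qquad Q,R\succ0 .$$
All distances and gradients refer to this norm, and stacked vectors carry the corresponding product norm.

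The extended state is $\xi_t=w_{[t-\ell,t-1]}$. Every iteration starts at $\xi^{\rm S}=\operatorname{col}(w^{\rm S},\dots,w^{\rm S})$, where $w^{\rm S}$ is an equilibrium. The constraint set $\mathcal W=\mathcal U\times\mathcal Y$ is closed and convex, and contains the ball of radius $\varrho>0$ about the origin.

Let $\mathcal S$ be the Hilbert space of square-summable sequences $v=(v_t)_{t\ge-\ell}$. Define
$$\xi(v)=v_{[-\ell,-1]},\qquad J(v)=\sum_{t\ge0}|v_t|^2,\qquad (\sigma v)_t=v_{t+1},$$
so that $\|v\|^2=|\xi(v)|^2+J(v)$. We call $\xi(v)$ the *past* of $v$. The control problem is
$$J^*=\min\{J(v): v\in\mathcal S \text{ is a trajectory of (1)},\ \xi(v)=\xi^{\rm S},\ v_t\in\mathcal W\ \forall t\ge0\}. \tag{2}$$
Iteration $j$ produces a trajectory $w^j$ with cost $J^j=J(w^j)$. As in the safe set of [1], whole trajectories are stored.

**Assumption 1.** A trajectory $w^0\in\mathcal S$ of (1) is available with $\xi(w^0)=\xi^{\rm S}$ and $J^0>0$. For a known $\bar\epsilon\in(0,1/2]$, it satisfies $w^0_t\in(1-\bar\epsilon)\mathcal W$ for all $t\ge0$.

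This is the counterpart of the robustly safe trajectory in [1, Assumption 3], with the excitation requirement removed. It is in force throughout. We put $M=\|w^0\|$.

### B. Review of DeePRC

At iteration $j$, DeePRC predicts with the matrix
$$\mathcal H^j_N=[\,\mathscr H_{\ell+N}(w^0)\ \cdots\ \mathscr H_{\ell+N}(w^{j-1})\,],$$
where the horizon $N$ must satisfy
$$\operatorname{rank}\mathcal H^j_N=m(\ell+N)+n. \tag{3}$$
This condition says that the columns span all trajectories of length $\ell+N$. The terminal extended state is confined to the convex hull of the stored ones, and the terminal cost interpolates the stored costs-to-go. Disturbances are added until (3) holds for a desired horizon $\bar N$.

## III. Infinite-Depth DeePRC

### A. The Certified Behavior

Let $\mathcal G$ and $\mathcal X$ be the column spaces of $\mathscr H_{\ell+1}(w^0)$ and $\mathscr H_\ell(w^0)$. Put $d=\dim\mathcal X\le m\ell+n$, and define
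$$\mathcal B=\{v\in\mathcal S: v_{[t-\ell,t]}\in\mathcal G\ \ \forall t\ge0\}.$$
This is the square-summable part of the most powerful unfalsified model of lag at most $\ell$, in the sense of [14]. It is closed and $\sigma$-invariant. Its elements are trajectories of (1), because consecutive windows overlap in $\ell$ samples, which determine the state.

Let $J^\circ$ be the value of (2) restricted to $v\in\mathcal B$, and let $w^\circ$ be its unique minimizer. If (3) holds for $j=1$ and $N=1$, then $\mathcal B$ contains every square-summable trajectory, so $J^\circ=J^*$.

The same is true if (3) holds for $j=1$ and some $N\ge2$ before the target is subtracted from the data. Indeed, a functional that annihilates $\mathcal G$ is then constant along the unshifted data. By (3) it is constant along every trajectory, and so it vanishes along every square-summable one.

In general, $J^\circ$ is the right benchmark. The following argument is in the spirit of data informativity [15] and safe learning [16].

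**Proposition 1.** *Let $\mathcal Y$ be bounded. Consider a deterministic controller that uses $w^0$ and its own earlier measurements. Suppose it keeps $y_t\in\mathcal Y$ for every observable plant (1), of any order, that has lag at most $\ell$ and can generate $w^0$. Then each of its iterations that satisfies the constraints costs at least $J^\circ$.*

*Proof.* The true plant obeys $y_t=\Theta z_t$ for some matrix $\Theta$, where $z_t=\operatorname{col}(\xi_t,u_t)$. Let $\mathcal G'$ be the image of $\mathcal G$ under deletion of the last output. A window of the true plant lies in $\mathcal G$ exactly when $z_t\in\mathcal G'$.

Suppose that $z_t\notin\mathcal G'$ at some point. Take the earliest such time in the earliest such iteration, and choose a matrix $\Theta'$ that vanishes on $\mathcal G'$ with $\Theta'z_t\ne0$. For every real $s$, the recursion with coefficient matrix $\Theta+s\Theta'$ has an observer-form realization of lag at most $\ell$. This plant reproduces $w^0$ and all earlier measurements, so the controller applies the same input to it. Its output $y_t+s\Theta'z_t$ lies outside $\mathcal Y$ for large $s$, a contradiction. Hence every iteration of finite cost lies in $\mathcal B$. ∎

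If $\operatorname{col}(\xi^{\rm S},w^{\rm S})\in\mathcal G$, the plants in this proof also have $w^{\rm S}$ as an equilibrium.

### B. The Algorithm

The closed column space of the Hankel matrix of infinite depth is
$$\mathcal V^j_{\rm raw}=\overline{\operatorname{span}}\{\sigma^tw^i: t\ge0,\ 0\le i<j\}.$$
This is our default predictor. At no extra cost, we analyze any increasing sequence of closed subspaces with
$$\sigma\mathcal V^j\subseteq\mathcal V^j,\qquad \mathcal V^j_{\rm raw}\subseteq\mathcal V^j\subseteq\mathcal B. \tag{4}$$
Lemma 2 shows that $w^j\in\mathcal B$, so the raw predictor satisfies (4). Another choice is $\{v\in\mathcal B:\sigma^Nv\in\mathcal V^j_{\rm raw}\}$, which keeps the $N$ free steps of DeePRC.

For a tightening $\epsilon\in(0,\bar\epsilon]$, define
$$\phi(a)=|a|^2+\kappa\operatorname{dist}(a,(1-\epsilon)\mathcal W)^2,\qquad \kappa=\frac{J^0}{\epsilon^2\varrho^2},\qquad \Phi(v)=\sum_{t\ge0}\phi(v_t). \tag{5}$$
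The *plan* at time $t$ is
$$\hat w^t=\arg\min\{\Phi(v): v\in\mathcal V^j,\ \xi(v)=\xi_t\}. \tag{6}$$

**Algorithm 1** (Infinite-depth DeePRC). Fix $\bar\epsilon\ge\epsilon_1\ge\epsilon_2\ge\dots>0$. For $j=1,2,\dots$:

1. Form $\mathcal V^j$, set $\epsilon=\epsilon_j$, and start at $\xi_0=\xi^{\rm S}$.
2. At each time $t\ge0$, solve (6) and apply the input part of the sample $\hat w^t_0$.
3. Store the resulting trajectory $w^j$.

We record two elementary facts. Put $\Lambda=1+\kappa$. The gradient $\nabla\Phi$ is $2\Lambda$-Lipschitz and vanishes at zero, and $\Phi-J$ is convex. Hence, whenever $\xi(b)=0$,
$$\|b\|^2\le\Phi(v+b)-\Phi(v)-\langle\nabla\Phi(v),b\rangle\le\Lambda\|b\|^2. \tag{7}$$

Next, choose linear maps $H:\mathcal G\to\mathcal V^1_{\rm raw}$ and $H':\mathcal X\to\mathcal V^1_{\rm raw}$ with $(Hg)_{[-\ell,0]}=g$ and $\xi(H'\xi)=\xi$. Let the constant $\Gamma\ge1$ bound their norms. Given $w\in\mathcal B$, project it onto $\mathcal V^j$ and correct the past of the projection with $H'$. This yields
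$$v\in\mathcal V^j,\qquad \xi(v)=\xi(w),\qquad \|v-w\|\le(1+\Gamma)\operatorname{dist}(w,\mathcal V^j). \tag{8}$$

## IV. Properties and Guarantees

### A. Closed-Loop Properties

A *run* is the closed loop of (6) for a fixed $\mathcal V^j$, any $\kappa\ge0$, and any initial state $\xi_0\in\mathcal X$. The change of plan at time $t$ is $\delta^t=\sigma\hat w^t-\hat w^{t+1}$.

**Lemma 2.** *Every run is well defined. Its trajectory $w$ lies in $\mathcal B$ and satisfies*
$$\phi(w_t)+\Phi(\hat w^{t+1})+\|\delta^t\|^2\le\Phi(\hat w^t),\qquad \Phi(w)+\sum_{t\ge0}\|\delta^t\|^2\le\Phi(\hat w^0). \tag{9}$$

*Proof.* If $\xi_t\in\mathcal X$, then $H'\xi_t$ is feasible for (6), and strong convexity gives a unique plan. The plan is a trajectory of (1) with past $\xi_t$, so $w_t=\hat w^t_0$. Thus $w_{[t-\ell,t]}\in\mathcal G$ and $\xi_{t+1}\in\mathcal X$.

The vector $\delta^t$ lies in $\mathcal V^j$ and has zero past. By optimality it is orthogonal to $\nabla\Phi(\hat w^{t+1})$, so (7) gives $\Phi(\sigma\hat w^t)\ge\Phi(\hat w^{t+1})+\|\delta^t\|^2$. This is the first inequality. Summing it gives the second, and shows that $w\in\mathcal S$. ∎

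Let $\Psi_j\xi$ be the trajectory of the run with $\kappa=0$ that starts at $\xi$. Plans are then linear in the state. Hence $\Psi_j$ is linear and $\sigma\Psi_j=\Psi_jA_j$ for a linear map $A_j$ on $\mathcal X$. Comparing the first plan with $H'\xi$, and noting that each sample belongs to at most $\ell$ extended states, we get
$$\|\Psi_j\xi\|\le\Gamma|\xi|,\qquad \sum_{t\ge0}|A_j^t\xi|^2\le\ell\Gamma^2|\xi|^2. \tag{10}$$
In particular, $A_j$ has spectral radius at most $(1-1/(\ell\Gamma^2))^{1/2}$.

**Proposition 3.** *There is a constant $T$ such that, for every $j\ge1$ in Algorithm 1:*

*i) $w^j_t\in\mathcal W$ for all $t\ge0$, and $\|w^j\|\le M$;*

*ii) $\sigma^tw^j=\Psi_j\xi^j_t$ for all $t\ge T$, so $w^j_t\to0$ exponentially.*

*Proof.* The trajectory $w^0$ is feasible at time $0$ and carries no penalty. By (9), $\Phi(w^j)\le J^0$. This gives $\|w^j\|\le M$ and $\operatorname{dist}(w^j_t,(1-\epsilon_j)\mathcal W)\le\epsilon_j\varrho$. Therefore $w^j_t\in(1-\epsilon_j)\mathcal W+\epsilon_j\mathcal W=\mathcal W$.

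Let $v^t$ minimize $J$ under the constraints of (6). If $J(v^t)\le\varrho^2/4$, then $v^t$ carries no penalty and so $\hat w^t=v^t$. In that case also $J(v^{t+1})\le J(\sigma v^t)\le\varrho^2/4$, so the property persists. Now $\sum_t|\xi^j_t|^2\le\ell M^2$ and $J(v^t)\le\Gamma^2|\xi^j_t|^2$. The property therefore holds at some time before $T=\lceil4\ell\Gamma^2M^2/\varrho^2\rceil$. ∎

The infinite depth is harmless when $\mathcal V^1_{\rm raw}$ is finite-dimensional. This is the case if $w^0$ reaches the target in finite time or eventually follows a linear feedback.

**Proposition 4.** *Use the raw predictor, and suppose $\dim\mathcal V^1<\infty$. Then $r_j=\dim\mathcal V^j\le cj$. Moreover, for some $\bar N\le cj$, every problem (6) of iteration $j$ is equivalent to*
$$\min_{g,v}\ \sum_{k=0}^{\bar N-1}\phi(v_k)+g^\top Gg\qquad\text{s.t.}\qquad \mathcal Hg=\operatorname{col}(\xi_t,v_{[0,\bar N-1]}). \tag{11}$$
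*Here $\mathcal H$ consists of $r_j$ columns of $\mathcal H^j_{\bar N}$ whose infinite continuations form a basis of $\mathcal V^j$. The matrix $G$ is the Gram matrix of their samples from time $\bar N$ on.*

*Proof.* Let $\chi_i$ be the characteristic polynomial of $A_i$. By Proposition 3, $\sigma^T\chi_i(\sigma)w^i=0$ for $i\ge1$, so each iteration adds at most $T+d$ dimensions. The eigenvalues of $\sigma$ on $\mathcal V^1$ lie in the open unit disc, because $\sigma^kv\to0$ for every $v$. Hence $\sigma|_{\mathcal V^j}$ is a contraction whose spectral radius is at most a constant $\rho<1$.

Write its Schur form as a diagonal matrix of norm at most $\rho$ plus a strictly triangular matrix of norm at most $2$. Products with $r_j$ or more strictly triangular factors vanish. With $s=(1-\rho)/2$, this gives
$$\|\sigma^k|_{\mathcal V^j}\|\le\sum_{i<r_j}\binom ki2^i\rho^{k-i}\le(2/s)^{r_j}(\rho+s)^k .$$
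Choose $\bar N\le cj$ so that this is at most $\varrho/(2M)$ for $k=\bar N$.

Problem (11) is (6) with the penalty removed from time $\bar N$ on. Its minimizer $\tilde v\in\mathcal V^j$ satisfies $\|\tilde v\|^2\le|\xi_t|^2+\Phi(\hat w^t)\le M^2$, by (9). Thus $|\tilde v_k|\le\varrho/2$ for $k\ge\bar N$. The removed terms vanish at $\tilde v$, so $\tilde v=\hat w^t$. ∎

The diagonal of $G$ consists of costs-to-go, which DeePRC already stores. For polyhedral $\mathcal W$, problem (11) is a quadratic program.

### B. Suboptimality Produces New Data

Put $\gamma=(\ell+1)\Gamma^2$. The next lemma compares a run with all of $\mathcal B$, although the controller only searches $\mathcal V^j$.

**Lemma 5.** *Let $w$ be the trajectory of a run. For every $v\in\mathcal B$ with $\xi(v)=\xi(w)$,*
$$\Phi(w)-\Phi(v)\le\gamma\Lambda^2\big(\Phi(\hat w^0)-\Phi(w)\big). \tag{12}$$
*In particular, if $w\in\mathcal V^j$, then $w$ minimizes $\Phi$ among the elements of $\mathcal B$ with the same past.*

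*Proof.* Put $b=v-w$, $g_t=b_{[t-\ell,t]}\in\mathcal G$, and $\alpha_t=\langle\nabla\Phi(\hat w^t),Hg_t\rangle$. Optimality makes $\nabla\Phi(\hat w^t)$ orthogonal to every element of $\mathcal V^j$ with zero past. Hence $\alpha_0=0$. Also $\alpha_t\to0$, since the plans are bounded and $g_t\to0$.

The vectors $\sigma Hg_t$ and $Hg_{t+1}$ lie in $\mathcal V^j$ and have the same past. Therefore
$$\alpha_{t+1}=\langle\nabla\Phi(\hat w^{t+1}),\sigma Hg_t\rangle,\qquad \alpha_t=\langle\nabla\phi(w_t),b_t\rangle+\langle\nabla\Phi(\sigma\hat w^t),\sigma Hg_t\rangle .$$
Subtracting and using the Lipschitz bound gives
$$|\alpha_t-\alpha_{t+1}-\langle\nabla\phi(w_t),b_t\rangle|\le2\Lambda\Gamma\|\delta^t\|\,|g_t| .$$
Let $s^2=\sum_t\|\delta^t\|^2$, and note that $\sum_t|g_t|^2\le(\ell+1)\|b\|^2$. Summing over $t$ yields $|\langle\nabla\Phi(w),b\rangle|\le2\Lambda\sqrt\gamma\,s\|b\|$. By (7),
$$\Phi(w)-\Phi(v)\le2\Lambda\sqrt\gamma\,s\|b\|-\|b\|^2\le\gamma\Lambda^2s^2,$$
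and (9) gives (12). If $w\in\mathcal V^j$, then $\Phi(\hat w^0)\le\Phi(w)$, which proves the last claim. ∎

So every iteration that is suboptimal for $\Phi$ enlarges the predictor. We measure the new information by
$$\nu_j=\operatorname{dist}(w^j,\mathcal V^j).$$

**Lemma 6.** *For all $1\le i\le j$, Algorithm 1 satisfies $J^j-J^\circ\le c\,(\epsilon_i+\epsilon_i^{-6}\nu_i)$.*

*Proof.* Let $v\in\mathcal B$ have past $\xi^{\rm S}$ and satisfy the constraints. With $s=\epsilon/\bar\epsilon$, all samples of $(1-s)v+sw^0$ at times $t\ge0$ lie in $(1-\epsilon)\mathcal W$. Hence
$$\Phi((1-s)v+sw^0)\le J(v)+\epsilon J^0/\bar\epsilon. \tag{13}$$

Consider iteration $i$. Compare its first plan with the vector that (8) associates with $w^i$. Since $\nu_i\le\|w^i\|\le M$, inequality (7) gives $\Phi(\hat w^0)-\Phi(w^i)\le c\Lambda\nu_i$. Now apply (12) to the trajectory in (13) with $v=w^\circ$:
$$J^i\le\Phi(w^i)\le J^\circ+c\epsilon_i+c\Lambda^3\nu_i .$$
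As $\Lambda\le c\epsilon_i^{-2}$, this is the claim for $j=i$.

For $j>i$, take $v=w^i$ and $\epsilon=\epsilon_j$ in (13). The resulting trajectory is feasible at time $0$ of iteration $j$. By (9), $J^j\le J^i+c\epsilon_j\le J^i+c\epsilon_i$. ∎

### C. New Data Run Out Quickly

We need two standard tools.

**Lemma 7.** *Let $v_1,\dots,v_k$ be vectors of norm at most $\beta$ in a Hilbert space. Suppose each is at distance at least $a$ from the span of its predecessors, and within $b\le\beta$ of a fixed subspace $\mathcal Z$ with $\dim\mathcal Z\le h\le k$. Then $a^k\le2^k\beta^hb^{k-h}$.*

*Proof.* The norm of $v_1\wedge\dots\wedge v_k$ is the product of the successive distances, so it is at least $a^k$. Split each vector orthogonally along $\mathcal Z$ and expand into $2^k$ terms. Terms with more than $h$ factors in $\mathcal Z$ vanish. Each remaining term has norm at most $\beta^hb^{k-h}$. ∎

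**Lemma 8.** *There are a Euclidean space $(\mathcal E,|\cdot|_*)$ of dimension at most $m$, a quadratic form $P$ on $\mathcal X$, and linear maps $F,A_*,B_*$ with $A_*$ Schur stable, such that the following holds. The map $v\mapsto(\xi(v),e(v))$, where $e_t(v)=v_t-F\xi_t$, is a linear bijection from $\mathcal B$ onto the pairs of a state in $\mathcal X$ and a square-summable sequence in $\mathcal E$. Moreover,*
$$\xi_{t+1}=A_*\xi_t+B_*e_t,\qquad J(v)=P(\xi(v))+\|e(v)\|_*^2. \tag{14}$$

*Proof.* Let $P(\xi)$ be the minimum of $J$ over the elements of $\mathcal B$ with past $\xi$. For $(\xi,a)\in\mathcal G$, let $\xi^+\in\mathcal X$ consist of the last $\ell$ samples. Since $\mathcal B$ is defined by windows,
$$P(\xi)=\min\{|a|^2+P(\xi^+):(\xi,a)\in\mathcal G\}.$$
The minimizer is a linear function $F\xi$. The admissible samples are $a=F\xi+e$ with $e\in\mathcal E=\{e:(0,e)\in\mathcal G\}$. With zero past the input determines the output, so $\dim\mathcal E\le m$.

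Write $\xi^+=A_*\xi+B_*e$ and $|e|_*^2=|e|^2+P(B_*e)$. Completing the square gives
$$|a|^2+P(\xi^+)=P(\xi)+|e|_*^2.$$
For $e\equiv0$ this shows that every trajectory is square-summable, so $A_*$ is Schur stable. The bijection follows, and summing the identity gives (14). ∎

We call $e(v)$ the *innovation* of $v$. If $v,v'\in\mathcal B$ have the same past, then (14) gives
$$\|v-v'\|=\|e(v)-e(v')\|_* . \tag{15}$$

The next lemma is the main step. Put $q=(m+1)d$.

**Lemma 9.** *There is a constant $c_0$ such that, in Algorithm 1,*
$$\#\{j\ge1:\nu_j>\tau\}\le10q\ln\ln(1/\tau)+c_0\qquad\text{for all }0<\tau\le1/3 .$$

*Proof. Step 1: a test trajectory.* The space $\mathcal C_j=\operatorname{span}\{\xi^j_t:t\ge T\}$ is $A_j$-invariant. By Proposition 3, $\Psi_j\mathcal C_j\subseteq\mathcal V^{j+1}$. Define
$$\eta_j=\max\{\|e(\Psi_j\zeta)\|_*:\zeta\in\mathcal C_j,\ |\zeta|\le1\}.$$
Let $\zeta_j$ attain the maximum, and put $v^j=\Psi_j\zeta_j$. Then $v^j\in\mathcal V^{j+1}$ and $\|v^j\|\le\Gamma$.

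*Step 2: $v^j$ is far from the earlier data.* Apply (12) with $\kappa=0$ to the run $v^j$, comparing it with the trajectory of zero innovation. By (14), the first plan of this run has innovation of norm at least $\sqrt{1+1/\gamma}\,\eta_j$. The same bound holds for every element of $\mathcal V^j$ with past $\zeta_j$, since the plan minimizes $J$ among them. From (15) and (8),
$$\operatorname{dist}(v^j,\mathcal V^j)\ge c_1\eta_j,\qquad c_1=\frac{\sqrt{1+1/\gamma}-1}{1+\Gamma}. \tag{16}$$

*Step 3: $v^j$ is much closer to a fixed subspace.* Define $K:\mathcal X\to\mathcal E$ by $K\zeta=e_0(\Psi_j\zeta)$ on $\mathcal C_j$, and by $K=0$ on the orthogonal complement of $\mathcal C_j$. Then $\|K\|\le\eta_j$. The states of $v^j$ stay in $\mathcal C_j$, so its innovation satisfies
$$e_t=K\xi_t=KA_*^t\zeta_j+K\sum_{s<t}A_*^{t-1-s}B_*e_s .$$
By Young's inequality, the last term has norm at most $c_2\eta_j^2$ as a sequence, where $c_2=\sum_{k\ge0}\|A_*^kB_*\|$.

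Let $\mathcal Z\subseteq\mathcal B$ consist of the trajectories whose innovation obeys the linear recurrence given by the characteristic polynomial of $A_*$. This subspace does not depend on $j$, and $\dim\mathcal Z\le d+md=q$. The sequence $(KA_*^t\zeta_j)_t$ obeys that recurrence. Hence (15) gives
$$\operatorname{dist}(v^j,\mathcal Z)\le c_2\eta_j^2. \tag{17}$$

*Step 4: counting large $\eta_j$.* Suppose that $4q+1$ indices have $\eta_j\in(\tau^{3/2},\tau]$, with $\tau$ small. Since $v^i\in\mathcal V^j$ for $i<j$, Lemma 7 with (16) and (17) gives
$$(c_1\tau^{3/2})^{4q+1}\le2^{4q+1}\Gamma^q(c_2\tau^2)^{3q+1}.$$
The power of $\tau$ is $6q+3/2$ on the left and $6q+2$ on the right. The inequality is therefore false for $\tau\le\tau_0$, where $\tau_0\le1/3$ is a constant. Each such interval contains $\eta_j$ for at most $4q$ indices.

It remains to count the indices with $\eta_j>\tau_0$. By (10), $\sum_t\|\sigma^tv^j\|^2\le\ell\Gamma^4$. The terms are non-increasing, so $\|\sigma^tv^j\|^2\le\ell\Gamma^4/(t+1)$ for all $t\ge0$. These bounds define a fixed compact subset of $\mathcal S$. By (16), the vectors $v^j$ with $\eta_j>\tau_0$ are pairwise at least $c_1\tau_0$ apart, so their number is bounded by a constant.

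Cover $(\tau,\tau_0]$ by the intervals with endpoints $\tau_0^{(3/2)^i}$, $i\ge0$. At most $1+\ln\ln(1/\tau)/\ln(3/2)$ of them are needed. Since $4/\ln(3/2)<10$,
$$\#\{j:\eta_j>\tau\}\le10q\ln\ln(1/\tau)+c\qquad(0<\tau\le1/3). \tag{18}$$

*Step 5: counting large $\nu_j$.* Let $\mathcal Z'\subseteq\mathcal B$ consist of the trajectories whose innovation vanishes from time $T$ on. Its dimension is at most $h=d+mT$. We have $\sigma^Tw^j=\Psi_j\xi^j_T$, with $\xi^j_T\in\mathcal C_j$ and $|\xi^j_T|\le M$. Thus (15) gives $\operatorname{dist}(w^j,\mathcal Z')\le M\eta_j$.

Suppose that $2h+1$ indices have both $\nu_j>\tau$ and $\eta_j\le\tau^2$. Lemma 7, applied to the corresponding $w^j$, gives
$$\tau^{2h+1}\le2^{2h+1}M^h(M\tau^2)^{h+1}.$$
This is false when $\tau$ is below a constant. For such $\tau$, at most $2h$ indices have $\nu_j>\tau$ and $\eta_j\le\tau^2$. Adding (18) at the level $\tau^2$ proves the claim for small $\tau$. The count is monotone in $\tau$, so enlarging $c_0$ covers all $\tau\le1/3$. ∎

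### D. Convergence Properties

**Theorem 10.** *Let Assumption 1 hold. Run Algorithm 1 with the raw predictor, or any predictor satisfying (4), and with*
$$\epsilon_j=\bar\epsilon\exp\big(-\exp(j/(30q))\big),\qquad q=(m+1)\operatorname{rank}\mathscr H_\ell(w^0).$$
*Then every iteration satisfies the constraints, and for all $j\ge1$,*
$$\|w^j-w^\circ\|^2\le J^j-J^\circ\le c\exp\big(-\exp(j/(60q))\big). \tag{19}$$
*In particular, for small $\delta$, we have $J^j\le J^\circ+\delta$ whenever $j\ge60q\ln\ln(c/\delta)$. If $\operatorname{rank}\mathscr H_{\ell+1}(w^0)=m(\ell+1)+n$, then $w^\circ$ solves (2).*

*Proof.* Safety is Proposition 3. Thus $w^j$ is feasible for the convex problem solved by $w^\circ$, and first-order optimality gives the left inequality.

Since $J^j\le J^0$, it suffices to prove the right inequality for large $j$. Choose $\tau$ with $10q\ln\ln(1/\tau)+c_0=j/2$, that is,
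$$\tau=\exp\big(-c_3\exp(j/(20q))\big),\qquad c_3=\exp(-c_0/(10q)).$$
The interval $[j/2,j]$ contains more than $j/2$ integers. By Lemma 9, one of them, say $i$, has $\nu_i\le\tau$. Lemma 6 then gives
$$J^j-J^\circ\le c\exp\big(-\exp(j/(60q))\big)+c\exp\big(6\exp(j/(30q))-c_3\exp(j/(20q))\big).$$
The second term is at most a constant times the first. The last claim was shown in Section III-A. ∎

The common initial equilibrium supplies further columns for free. Extend each $w^i$ to a trajectory $\bar w^i$ on $\mathbb Z$ by setting $\bar w^i_t=w^{\rm S}$ for $t<0$. Let $\mathcal V^j_{\rm idle}$ be the closed span of all shifts of $\bar w^0,\dots,\bar w^{j-1}$, in both directions, restricted to $t\ge-\ell$.

This predictor satisfies (4) if $\operatorname{col}(\xi^{\rm S},w^{\rm S})\in\mathcal G$. That holds under the one-step rank condition, and also if $w^0_0=w^{\rm S}$. Proposition 4 does not apply to it.

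**Theorem 11.** *Let Assumption 1 hold and let $\operatorname{col}(\xi^{\rm S},w^{\rm S})\in\mathcal G$. Run Algorithm 1 with $\mathcal V^j_{\rm idle}$ and a fixed tightening $\epsilon$. For every $j\ge m$, the trajectory $w^j$ minimizes $\Phi$ over the elements of $\mathcal B$ with past $\xi^{\rm S}$. Consequently,*
$$J^j\le J^\circ+\epsilon J^0/\bar\epsilon .$$
*If $w^\circ_t\in(1-\epsilon)\mathcal W$ for all $t\ge0$, then $w^j=w^\circ$.*

*Proof.* The difference $f^i=\sigma\bar w^i-\bar w^i$ is a square-summable trajectory of (1) that vanishes for $t<-1$. Its generating function $\tilde f^i(z)=\sum_{t\ge-1}f^i_tz^{t+1}$ has entries in the Hardy space $H^2$. For $i\ge1$, these entries are bounded, by Proposition 3.

All minors of $[\tilde f^0\ \cdots\ \tilde f^j]$ therefore lie in $H^2$. A nonzero $H^2$ function is nonzero almost everywhere on the unit circle [17]. Hence this matrix has the same rank $k_j$ at almost every point of the circle.

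We have $k_0=1$, because $\bar w^0$ is not constant. We also have $k_j\le m$, because each $f^i$ starts from rest, so the transfer function determines its output part from its input part. Thus $k_j=k_{j-1}$ for some $1\le j\le m$. For this $j$, the vector $\tilde f^j(z)$ lies in the span of $\tilde f^0(z),\dots,\tilde f^{j-1}(z)$ for almost every $z$ on the circle.

Suppose a square-summable sequence on $\mathbb Z$ is orthogonal to all shifts of $f^0,\dots,f^{j-1}$. The pointwise inner product of its Fourier transform with each of $\tilde f^0,\dots,\tilde f^{j-1}$ has zero Fourier coefficients, so it vanishes almost everywhere. The same then holds for $\tilde f^j$, so the sequence is orthogonal to $f^j$. Therefore $f^j$ lies in the closed span of those shifts.

Restricting to $t\ge-\ell$ gives $\sigma w^j-w^j\in\mathcal V^j_{\rm idle}$. By shift invariance, $\sigma^kw^j-w^j\in\mathcal V^j_{\rm idle}$ for all $k$. Letting $k\to\infty$ gives $w^j\in\mathcal V^j_{\rm idle}$.

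By Lemma 5, $w^j$ is the minimizer of $\Phi$. By (9), so is every later iterate. The cost bound follows from (13). Under the last hypothesis, $J^j\le\Phi(w^j)\le\Phi(w^\circ)=J^\circ$, and uniqueness gives $w^j=w^\circ$. ∎

## V. Numerical Examples

Both examples use the raw predictor and can be solved in closed form.

### A. The Rate Is Sharp in Order

Take $y_t=u_t$, $Q=R=1/2$, $\ell=1$ and $u^{\rm S}=1$, with no constraints. Then $J^*=0$. Let
$$u^0_t=\tfrac12(0.9^{t+1}+0.8^{t+1}),$$
which satisfies the one-step rank condition. Each closed loop is linear in a scalar state, so $u^j_t=\lambda_j^{t+1}$ and $J^j=\lambda_j^2/(1-\lambda_j^2)$.

Put $\Sigma_j=\{0.9,0.8,\lambda_1,\dots,\lambda_{j-1}\}$ and $\theta_j=\prod_{\lambda\in\Sigma_j}\lambda$. Suppose inductively that the listed numbers are distinct and lie in $(0,1)$. Identify a trajectory with $\sum_{k\ge0}u_{k-1}z^k$. Then
$$\mathcal V^j=H^2\ominus b_jH^2,\qquad b_j(z)=\prod_{\lambda\in\Sigma_j}\frac{\lambda-z}{1-\lambda z}.$$
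The plan is a multiple of the projection of $1$ onto this space, which is $1-b_j(0)b_j$ [17]. The ratio of its first two coefficients is
$$\lambda_j=\frac{\theta_j^2}{1-\theta_j^2}\sum_{\lambda\in\Sigma_j}\Big(\frac1\lambda-\lambda\Big)>0. \tag{20}$$
By (9), $\lambda_j\le\min\Sigma_j$. Equality would give $w^j\in\mathcal V^j$, and then $J^j=0$ by Lemma 5, contradicting (20). This completes the induction.

Let $s_j=-\ln\theta_j$, so that $s_j\ge j\ln(1/0.9)$. For $j\ge2$, the sum in (20) lies between $0.36/\lambda_{j-1}$ and $(j+1)/\lambda_{j-1}$. Hence
$$s_{j+1}=2s_j+s_{j-1}+O(\ln j).$$
The ratios $\rho_j=s_{j+1}/s_j\ge1$ satisfy $\rho_j=2+1/\rho_{j-1}+o(1)$, so they converge to $1+\sqrt2$. Since $-\ln\lambda_j=s_{j+1}-s_j$,
$$\frac{\ln J^{j+1}}{\ln J^j}\to1+\sqrt2 .$$
Accuracy $\delta$ therefore takes $\Theta(\log\log(1/\delta))$ iterations. The order in Theorem 10 cannot be improved for the raw predictor. Table I lists values computed from (20).

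**Table I.** Dimension of the predictor and cost over iterations.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\dim\mathcal V^j$ | – | 2 | 3 | 4 | 5 | 6 | 7 |
| $J^j$ | 2.80 | 1.03 | 0.303 | $3.8\cdot10^{-2}$ | $3.2\cdot10^{-4}$ | $2.1\cdot10^{-9}$ | $1.1\cdot10^{-21}$ |

### B. Hard Constraints Can Stop the Learning

Suppose (6) is changed to minimize $J$ subject to $v_k\in\mathcal W$ for all $k\ge0$. Take
$$y_{t+1}=-y_t+u_t,\quad Q=1,\quad R=2,\quad \mathcal U=[-\tfrac18,3],\quad \mathcal Y=[-2,2],$$
with $\ell=1$ and $(u^{\rm S},y^{\rm S})=(2,1)$. The unconstrained optimal feedback is $u=y/2$, with cost-to-go $2y^2$.

Let $w(s)$ apply $u_0=1+s$ and then follow this feedback. It has $u_1=s/2$ and cost $1+2(1+s)^2+2s^2$. The trajectory $w^0=w(-1/8)$ satisfies Assumption 1 with $\bar\epsilon=1/2$.

The first three shifts of $w^0$ have $(y_{-1},y_0,y_1)$ equal to
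$$(1,1,-\tfrac18),\qquad(1,-\tfrac18,\tfrac1{16}),\qquad(-\tfrac18,\tfrac1{16},-\tfrac1{32}).$$
These are linearly independent. So the one-step rank condition holds, and $\mathcal V^1$ is the three-dimensional space of trajectories that follow the feedback from time $1$ on.

At time $0$ the constraint on $u_1$ forces $s\ge-1/4$, and the plan is $w(-1/4)$. From time $1$ on, this plan is optimal even without constraints, so it is never revised. Thus $w^1\in\mathcal V^1$, and every iteration $j\ge1$ costs $9/4$.

However, the inputs $u_0=11/20$ and $u_1=-1/8$, followed by the feedback, are feasible and cost $41/20$. The hard-constrained scheme therefore stalls at a suboptimal trajectory, while Theorem 10 applies to the penalized one.

## VI. Conclusion

For noise-free LTI systems with an initial trajectory that is safe with a margin, the rank of the Hankel matrix need not limit the horizon of an iterative controller. Planning at infinite depth with penalized constraints is safe, generates the data it needs, and converges doubly exponentially to the best cost that the initial data certify.

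The analysis uses exact spans and rapidly growing penalty weights, and its constants are not optimized. It makes no claim about noisy data or finite-precision arithmetic. How much of the rate survives under regularization, and whether the bound of $m$ iterations in Theorem 11 is attained for every $m$, remain open.
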